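# Optimal Differential Privacy of Dirichlet Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A draw from a Dirichlet posterior is differentially private, with known bounds in terms of the smallest prior parameter and the $\ell^2$- and $\ell^\infty$-sensitivities of the data. We determine the best possible guarantees in terms of these quantities. Our main result is the optimal $\delta$ in $(\varepsilon,\delta)$-differential privacy for every $\varepsilon\ge0$ and any number of draws. The worst case changes several coordinates by one common amount and at most one more by a smaller amount. It spreads any remaining sensitivity over many coordinates, where it acts as a Gaussian shift. Below an explicit threshold on $\varepsilon$, the optimal $\delta$ is exactly that of a Gaussian mechanism. We also give the optimal Rényi differential privacy (RDP) guarantee in closed form at every order $\lambda>1$. It is strictly smaller than the previous bound, and the ratio between the two is unbounded.

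## 1 Introduction

Dirichlet posteriors are sampled in Gibbs samplers for mixture models, in Thompson sampling and in Bayesian reinforcement learning. The posterior parameters are often computed from personal records. Since a draw is random, it offers those records some protection without any added noise.

Ponnoprat [Pon21, Theorem 2] quantified this protection. Suppose that all prior parameters are at least $a$, and that the statistic $\mathbf x$ has $\ell^2$-sensitivity $\Delta_2$ and $\ell^\infty$-sensitivity $\Delta_\infty$. Then one draw from $\mathrm{Dir}(\mathbf x+\boldsymbol\alpha)$ is $(\lambda,\varepsilon)$-RDP with

$$\varepsilon=\tfrac12\lambda\Delta_2^2\,\psi'\big(a-(\lambda-1)\Delta_\infty\big),\qquad 1<\lambda<1+a/\Delta_\infty,\tag{1}$$

where $\psi'$ is the trigamma function. An $(\varepsilon,\delta)$ guarantee is derived from (1) by a general conversion formula.

The bound (1) charges each coordinate the largest possible Taylor remainder, and the conversion ignores the shape of the privacy loss distribution. We remove both losses. The difficulty is that no single pair of datasets is worst. Whether a change is easier to detect when concentrated or when spread out depends on $\varepsilon$, and sometimes the worst case is neither extreme.

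### 1.1 Overview of our results

**§3 Privacy.** Theorem 2 replaces (1) by the optimal value at every order. Theorem 3, our main result, gives the optimal $\delta$ at every $\varepsilon\ge0$. It reduces a supremum over all dimensions, priors and neighboring statistics to a maximum of an explicit integral over one integer and two real numbers. One real number suffices whenever (1) certifies $(2,1)$-RDP, and for small $\varepsilon$ there is a closed form.

**§4 Utility.** We use the results to choose the prior for releasing a normalized histogram.

### 1.2 Notations

Vectors are in bold, and $t^\pm=\max(\pm t,0)$. We write $\mathrm{Gam}(u)$ for the gamma distribution with shape $u$ and scale one, with $\mathrm{Gam}(0)$ the point mass at zero. The standard normal distribution function is $\Phi$, and $X$ is always a standard exponential variable. A sum $\sum_b$ runs over $b\in\{a,a+1,a+2,\dots\}$. In Fourier integrals, $z=\frac12+\mathrm iw$ and $w$ runs over $\mathbb R$.

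## 2 Background and related work

### 2.1 Privacy models

For mutually absolutely continuous distributions $P,Q$ and $\varepsilon\in\mathbb R$, let

$$\delta_\varepsilon(P\|Q)=\sup_E\big(P(E)-e^\varepsilon Q(E)\big),\qquad H(z)=\mathbb E_P\big[(dQ/dP)^z\big].$$

The function $H$ is the Hellinger transform of the pair. It is multiplicative over product distributions. The Rényi divergence of order $\lambda>1$ is $D_\lambda(P\|Q)=\frac1{\lambda-1}\log H(1-\lambda)$.

**Definition 2.1** ([DKM+06, Mir17]). A mechanism is $(\varepsilon,\delta)$-DP if its output distributions $P,Q$ on every ordered pair of neighboring datasets satisfy $\delta_\varepsilon(P\|Q)\le\delta$. It is $(\lambda,\varepsilon)$-RDP if they satisfy $D_\lambda(P\|Q)\le\varepsilon$.

Neither divergence increases under post-processing. With $W=\varepsilon+\log(dQ/dP)$, we have $1-\delta_\varepsilon(P\|Q)=\mathbb E_P[e^{W/2}e^{-|W|/2}]$. The Fourier representation of $e^{-|y|/2}$ gives

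$$\delta_\varepsilon(P\|Q)=1-\frac1{2\pi}\int\frac{e^{z\varepsilon}H(z)}{z(1-z)}\,dw.\tag{2}$$

Here $|H(z)|\le1$ and $z(1-z)=\frac14+w^2$. Hence pointwise convergence of Hellinger transforms implies convergence of $\delta_\varepsilon$.

### 2.2 Dirichlet posterior sampling

For $\mathbf u\in\mathbb R^d_{>0}$, the distribution $\mathrm{Dir}(\mathbf u)$ has density $B(\mathbf u)^{-1}\prod_iy_i^{u_i-1}$ on the simplex, where $B(\mathbf u)=\prod_i\Gamma(u_i)/\Gamma(\sum_iu_i)$. It is the law of independent $\mathrm{Gam}(u_i)$ variables divided by their sum. A prior $\mathrm{Dir}(\boldsymbol\alpha)$ and a likelihood proportional to $\prod_iy_i^{x_i}$ give the posterior $\mathrm{Dir}(\mathbf x+\boldsymbol\alpha)$. We study the release of $m\ge1$ independent draws from it. The setting of [Pon21] is $m=1$.

### 2.3 Polygamma functions

The digamma function $\psi=(\log\Gamma)'$ satisfies

$$\psi(a+u)-\psi(a+v)=\sum_b\frac{u-v}{(b+u)(b+v)},\qquad\psi'(a)=\sum_b\frac1{b^2}.\tag{3}$$

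In particular, $\psi'$ is positive, strictly decreasing and convex. The function $x\psi'(x)=\int_0^\infty e^{-u}\frac{u/x}{1-e^{-u/x}}\,du$ is also strictly decreasing.

### 2.4 Related work

The closest work is [Pon21], whose sensitivity model we keep. Its journal version [Pon23] treats private KL divergence minimization. Geumlek, Song and Chaudhuri [GSC17] introduced the RDP analysis of posterior sampling. For the Dirichlet–categorical model, they reduce the worst case to finitely many boundary pairs. Zhou and Liu [ZL26] express the divergence between neighboring posteriors through exponential moments, and evaluate it for a Dirichlet prior when one categorical record changes. These exact calculations concern changes in one or two counts, and do not optimize over an $\ell^2$ ball. Gohari et al. [GWH+21] give an $(\varepsilon,\delta)$ upper bound for Dirichlet draws on a restricted simplex. To our knowledge, (1) is the best previously published bound under general $\ell^2$ and $\ell^\infty$ constraints.

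Several of our tools come from earlier work. Privacy accounting by characteristic functions was developed in [ZDW22]. The privacy profile of the Gaussian mechanism is in [BW18], and Gaussian limits of many small privacy losses are studied in [DRS22]. Using optimality conditions and unimodality to show that extremal weights take few values is the strategy of Székely and Bakirov [SB03] for Gaussian quadratic forms; see also [RS15] for sums of gamma variables. Lemma 2 below is a case of the classical bell shape of Pólya frequency densities [HW55]. Identity (15) is a form of the standard integral equation for infinitely divisible laws [SvH04]. The additional steps needed here are Lemmas 4–7.

## 3 Main privacy results

### 3.1 Problem formulation

Fix $a>0$, an integer $m\ge1$, and $0<\Delta_\infty\le\Delta_2$. The last inequality costs no generality, since $\|\cdot\|_\infty\le\|\cdot\|_2$. Consider all dimensions $d\ge2$, all priors with $\min_i\alpha_i\ge a$, and all $\mathbf x,\mathbf x'\in\mathbb R^d_{\ge0}$ with

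$$\|\mathbf x-\mathbf x'\|_2\le\Delta_2,\qquad\|\mathbf x-\mathbf x'\|_\infty\le\Delta_\infty.$$

Let $\delta^*(\varepsilon)$ and $\varepsilon^*(\lambda)$ be the suprema of $\delta_\varepsilon$ and $D_\lambda$ between $\mathrm{Dir}(\mathbf x+\boldsymbol\alpha)^{\otimes m}$ and $\mathrm{Dir}(\mathbf x'+\boldsymbol\alpha)^{\otimes m}$ over these choices. The sampling is then $(\varepsilon,\delta^*(\varepsilon))$-DP and $(\lambda,\varepsilon^*(\lambda))$-RDP, and no better guarantee can be stated in terms of $a,m,\Delta_2,\Delta_\infty$.

### 3.2 Reduction to gamma and Gaussian pairs

Let $K_n=\{\mathbf t\in\mathbb R^n:\|\mathbf t\|_2\le\Delta_2,\ \|\mathbf t\|_\infty\le\Delta_\infty\}$. For $\mathbf t\in K_n$, we call $s=\Delta_2^2-\|\mathbf t\|_2^2$ the *remainder*, and set

$$P_{\mathbf t}=\bigotimes_i\mathrm{Gam}(a+t_i^-)\otimes\mathcal N(0,1),\qquad Q_{\mathbf t}=\bigotimes_i\mathrm{Gam}(a+t_i^+)\otimes\mathcal N\big(\sqrt{s\psi'(a)},1\big).$$

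This pair has Hellinger transform

$$H_{\mathbf t}(z)=e^{z(z-1)s\psi'(a)/2}\prod_ih_{t_i}(z),\tag{4}$$

where, for $t\ge0$,

$$h_t(z)=\frac{\Gamma(a+zt)}{\Gamma(a)^{1-z}\Gamma(a+t)^z},\qquad h_{-t}(z)=h_t(1-z).$$

Differentiating in $t$ and using (3), we obtain for $t\ge0$

$$\log h_t(z)=\frac{z(z-1)}2\int_0^{t^2}M(\sqrt\sigma,z)\,d\sigma,\tag{5}$$

$$M(t,z):=\sum_b\frac1{(b+t)(b+zt)}=\int_0^1\psi'\big(a+t(u+(1-u)z)\big)\,du.\tag{6}$$

Note that $M(0,z)=\psi'(a)$. We write

$$\delta_\varepsilon(\mathbf t):=\delta_\varepsilon(P_{\mathbf t}^{\otimes m}\|Q_{\mathbf t}^{\otimes m})=1-\frac1{2\pi}\int\frac{e^{z\varepsilon}H_{\mathbf t}(z)^m}{z(1-z)}\,dw.\tag{7}$$

This is continuous on $K_n$, and appending zeros to $\mathbf t$ does not change it. By (5),

$$\delta_\varepsilon(\mathbf t)\to\delta_\varepsilon(\mathbf 0)\quad\text{as }\|\mathbf t\|_\infty\to0,\text{ uniformly in }n.\tag{8}$$

**Proposition 1.** *We have $\delta^*(\varepsilon)=\sup_n\max_{K_n}\delta_\varepsilon(\mathbf t)$. For $1<\lambda<1+a/\Delta_\infty$, we have $\varepsilon^*(\lambda)=m\sup_n\max_{K_n}D_\lambda(P_{\mathbf t}\|Q_{\mathbf t})$.*

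*Proof.* Given $\mathbf x,\mathbf x',\boldsymbol\alpha$, put $\mathbf t=\mathbf x'-\mathbf x$. Discard the Gaussian coordinate, add an independent $\mathrm{Gam}(\min(x_i,x_i')+\alpha_i-a)$ variable to coordinate $i$, and normalize. This maps $P_{\mathbf t}$ to $\mathrm{Dir}(\mathbf x+\boldsymbol\alpha)$ and $Q_{\mathbf t}$ to $\mathrm{Dir}(\mathbf x'+\boldsymbol\alpha)$. The upper bounds follow by post-processing.

Conversely, suppose first that $\mathbf t$ has remainder zero. Take $\alpha_i=a$, $\mathbf x=(t_1^-,\dots,t_n^-,N)$ and $\mathbf x'=(t_1^+,\dots,t_n^+,N)$. Let $u_0,v_0$ be the sums of the parameters of the two posteriors. The Hellinger transform of this pair is

$$H_{\mathbf t}(z)\,\frac{\Gamma(u_0)^{1-z}\Gamma(v_0)^z}{\Gamma((1-z)u_0+zv_0)}.$$

The fraction tends to one as $N\to\infty$, because $\Gamma(N+c)\sim N^c\Gamma(N)$ for fixed complex $c$. So both divergences converge to those of $(P_{\mathbf t},Q_{\mathbf t})$, for any number of draws.

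If $s>0$, append $j$ coordinates equal to $\sqrt{s/j}$, with $j$ large. The new vector has remainder zero, and by (5) its transform tends to $H_{\mathbf t}$ as $j\to\infty$. ∎

### 3.3 Rényi differential privacy

**Theorem 2.** *Let $k=\lfloor\Delta_2^2/\Delta_\infty^2\rfloor$ and $r=(\Delta_2^2-k\Delta_\infty^2)^{1/2}$. For $1<\lambda<1+a/\Delta_\infty$,*

$$\varepsilon^*(\lambda)=m\big(kR_\lambda(\Delta_\infty)+R_\lambda(r)\big),$$

*where*

$$R_\lambda(t)=\max\left\{\log\frac{\Gamma(a+t)}{\Gamma(a)}+\frac1{\lambda-1}\log\frac{\Gamma(a-(\lambda-1)t)}{\Gamma(a)},\ \ \frac\lambda2t^2\psi'(a)\right\}.$$

*For $\lambda\ge1+a/\Delta_\infty$, we have $\varepsilon^*(\lambda)=\infty$.*

The proof is in Appendix A. The first entry of the maximum comes from changing one coordinate by $t$. The second comes from spreading a change of Euclidean length $t$ over many coordinates. By (6), the first is larger when $\lambda\ge2$, and the second is larger when $\lambda<2$ and $t$ is small.

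**Comparison with (1).** Take $m=1$. For $0\le t\le\Delta_\infty$, (6) gives $M(t,1-\lambda)<\psi'(a-(\lambda-1)\Delta_\infty)$. Hence $\varepsilon^*(\lambda)$ is always strictly smaller than (1). As $\lambda$ increases and $\eta=a-(\lambda-1)\Delta_\infty$ tends to zero, (1) has order $\eta^{-2}$, whereas $\varepsilon^*(\lambda)$ has order $\log(1/\eta)$.

### 3.4 Approximate differential privacy

We now compute $\delta^*$ directly, without passing through RDP. Define

$$\mu=\Delta_2\sqrt{m\psi'(a)},\qquad\varepsilon_0=\mu^2\min\Big\{1,\ \frac12+\frac a{a+\Delta_\infty}\Big\}.$$

Thus $\varepsilon_0=\mu^2$ when $a\ge\Delta_\infty$. Let $\delta_\varepsilon(k,t,r)$ be the integral (7) for the vector with $k$ coordinates equal to $t$ and one equal to $r$. For this vector,

$$H_{\mathbf t}(z)=h_t(z)^k\,h_r(z)\,\exp\Big(\tfrac12z(z-1)\psi'(a)(\Delta_2^2-kt^2-r^2)\Big).$$

**Theorem 3.** *Let $a>0$, $m\ge1$, $0<\Delta_\infty\le\Delta_2$ and $\varepsilon\ge0$.*

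*(i) The optimal guarantee is*

$$\delta^*(\varepsilon)=\max\big\{\delta_\varepsilon(k,t,r):\ k\in\{1,2,\dots\},\ 0\le r\le t\le\Delta_\infty,\ kt^2+r^2\le\Delta_2^2\big\}.$$

*(ii) If $\varepsilon\le\varepsilon_0$, then*

$$\delta^*(\varepsilon)=\Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-e^\varepsilon\,\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big).\tag{9}$$

*(iii) Suppose that*

$$a>\Delta_\infty\quad\text{and}\quad m\Delta_2^2\,\psi'(a-\Delta_\infty)\le1.\tag{10}$$

*Then $\delta^*(\varepsilon)=\max_{0\le t\le\Delta_\infty}\delta_\varepsilon(k_t,t,r_t)$, where $k_t=\lfloor\Delta_2^2/t^2\rfloor$ and $r_t=(\Delta_2^2-k_tt^2)^{1/2}$. The value at $t=0$ is defined as the right side of (9).*

The proof is in Appendix B. Condition (10) says that (1), composed over the $m$ draws, certifies $(2,1)$-RDP. The maximum in (iii) cannot be restricted to the endpoints $t=0$ and $t=\Delta_\infty$, as the remark ending Appendix B shows. For draws from $\mathrm{Dir}(c\mathbf x+\boldsymbol\alpha)$, both theorems apply with the sensitivities multiplied by $c$.

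Taking $\varepsilon=0$, $m=1$ and $\Delta_\infty=\Delta_2$ gives a sharp inequality for total variation.

**Corollary 4.** *For every $d\ge2$ and all $\mathbf u,\mathbf v\in[a,\infty)^d$,*

$$\mathrm{TV}\big(\mathrm{Dir}(\mathbf u),\mathrm{Dir}(\mathbf v)\big)\le2\Phi\Big(\tfrac12\sqrt{\psi'(a)}\,\|\mathbf u-\mathbf v\|_2\Big)-1.$$

*No smaller function of $a$ and $\|\mathbf u-\mathbf v\|_2$ is an upper bound in all dimensions.*

## 4 Utility for private normalized histograms

Let $\mathbf x$ be a weighted histogram of total mass $N$, and let $\alpha_i=a$ for all $i$. As an estimate of $\mathbf x/N$, a posterior draw has bias

$$\frac{da}{N+da}\Big(\frac{\mathbf 1}d-\frac{\mathbf x}N\Big).$$

The bias is therefore minimized by the smallest $a$ that meets the privacy target.

**Example.** We use the values $m=1$, $\Delta_2^2=2$, $\Delta_\infty=1$ from the example in [Pon21]. Theorem 2 gives $\varepsilon^*(2)=2\log\frac a{a-1}$. So $(2,1)$-RDP holds for all statistics with these sensitivities exactly when $a\ge(1-e^{-1/2})^{-1}\approx2.54$. The bound (1) requires $a\approx3.46$.

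If we keep $a=3.46$, then $\varepsilon_0\approx0.67$, and (9) gives $\delta^*(0.5)\approx0.17$. The conversion in [Pon21, Theorem 4] gives about $0.37$.

## 5 Conclusion

We have determined the optimal RDP and $(\varepsilon,\delta)$-DP guarantees of Dirichlet posterior sampling under $\ell^2$ and $\ell^\infty$ sensitivity bounds, over the full range of privacy parameters. For small $\varepsilon$, the worst case is a Gaussian mechanism with noise variance $1/\psi'(a)$. In general, it also includes one block of equal changes and at most one smaller change.

**Limitations.** Optimality is over all dimensions, all priors bounded below by $a$, and all statistics with the given sensitivities. A fixed small dimension, a nonuniform prior or integer counts may allow better guarantees. For $\varepsilon>\varepsilon_0$, our formula requires a numerical maximization. Theorem 3 concerns draws from one posterior. For adaptively chosen posteriors, one can compose Theorem 2.

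## A Proof of Theorem 2

If $(\lambda-1)\Delta_\infty\ge a$, the integral defining $D_\lambda(\mathrm{Dir}(a,a)\|\mathrm{Dir}(a+\Delta_\infty,a))$ diverges at $y_1=0$. Otherwise, for $0\le t\le\Delta_\infty$ and $0\le\sigma\le\Delta_\infty^2$, put

$$V(t)=M(t,1-\lambda)-\psi'(a),\qquad E(\sigma)=\frac\lambda2\int_0^\sigma V(\sqrt u)\,du.$$

Since $M(t,\lambda)\le\psi'(a)$, equations (4) and (5) give

$$D_\lambda(P_{\mathbf t}\|Q_{\mathbf t})\le\frac\lambda2\psi'(a)\Delta_2^2+\sum_{i:\,t_i>0}E(t_i^2),$$

with equality if no coordinate is negative. Any coordinate with $E(t_i^2)<0$ can be replaced by zero. By Proposition 1,

$$\frac{\varepsilon^*(\lambda)}m=\frac\lambda2\psi'(a)\Delta_2^2+\sup\Big\{\sum_iE^+(\sigma_i):\ 0\le\sigma_i\le\Delta_\infty^2,\ \sum_i\sigma_i\le\Delta_2^2\Big\}.$$

By (6), $V$ is convex with $V(0)=0$. Once $V$ is positive, it is therefore increasing. If $E(\sigma)>0$, then $V$ is positive somewhere before $\sqrt\sigma$, so $E$ is increasing and convex from $\sigma$ onward. It follows that $E^+$ is convex and nondecreasing, with $E^+(0)=0$.

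We may thus assume that $\sum_i\sigma_i=\Delta_2^2$. If two of the $\sigma_i$ lie in $(0,\Delta_\infty^2)$, move them apart with their sum fixed until one reaches an endpoint. This does not decrease the objective. Repeating the step shows that the supremum is $kE^+(\Delta_\infty^2)+E^+(r^2)$. Finally, $R_\lambda(t)=\frac\lambda2t^2\psi'(a)+E^+(t^2)$ by (5). ∎

## B Proof of Theorem 3

We study a maximizer of $\delta_\varepsilon$ on $K_n$. Its optimality conditions are expressed through one function $F$ of one variable (B.1). We show that $F$ has no valley between two points where it is at least $F(0)$ (B.2–B.4). We then bound the values of $\varepsilon$ at which a nonzero maximizer can occur (B.5), and combine these facts (B.6).

### B.1 Optimality conditions

Fix $\varepsilon\in\mathbb R$ and $\mathbf t\in K_n$. Let $p$ be the density of $W=\varepsilon+\log(dQ_{\mathbf t}^{\otimes m}/dP_{\mathbf t}^{\otimes m})$ under $P_{\mathbf t}^{\otimes m}$, so that $\mathbb Ee^{zW}=e^{z\varepsilon}H_{\mathbf t}(z)^m$.

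On the line $z=\frac12+\mathrm iw$, every factor in (4) has modulus at most one. One of $s,t_1^2,\dots,t_n^2$ is at least $\Delta_2^2/(n+1)$. By Stirling's formula, $H_{\mathbf t}(z)$ therefore decays exponentially in $|w|$, uniformly on $K_n$. On the same line, $M$ is bounded and $\partial_tM=O(1+|w|)$. These bounds justify the differentiations and limits under Fourier integrals below.

For $t\ge0$, define

$$F(t)=\sum_b\frac{\mathbb E\,p(tX/b)}{b(b+t)},\qquad F_-(t)=\sum_b\frac{\mathbb E\,p(-tX/(b+t))}{(b+t)^2}.\tag{11}$$

Then

$$F(0)=F_-(0)=p(0)\psi'(a),\qquad F'(0)=\big(p'(0)-p(0)\big)\sum_bb^{-3}.\tag{12}$$

Fourier inversion gives $p(y)=\frac1{2\pi}\int e^{z(\varepsilon-y)}H_{\mathbf t}(z)^m\,dw$. Using (6) and $\mathbb Ee^{-z\tau X}=(1+z\tau)^{-1}$, we get

$$F(t)=\frac1{2\pi}\int e^{z\varepsilon}H_{\mathbf t}(z)^mM(t,z)\,dw.\tag{13}$$

The same formula holds for $F_-$ with $M(t,1-z)$ in place of $M(t,z)$.

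**Lemma 1.** *Suppose that $\mathbf t$ maximizes $\delta_\varepsilon$ on $K_n$.*

*(a) If $t_i>0$, then $F(t_i)\ge F(0)$. If $t_i<0$, then $F_-(|t_i|)\ge F(0)$.*

*(b) If $0<t_i<\Delta_\infty$ and $t_j>0$, then $F(t_i)\le F(t_j)$.*

*(c) If two coordinates equal $u\in(0,\Delta_\infty)$, then $F'(u)\le0$.*

*(d) If $s>0$ and some coordinate is zero, then $p'(0)\le p(0)$.*

*Proof.* By (4), (5), (7) and (13), for $t_i>0$,

$$\frac{\partial\delta_\varepsilon}{\partial(t_i^2)}=\frac m2\big(F(t_i)-F(0)\big).$$

For $t_i<0$, the same holds with $F_-(|t_i|)$ in place of $F(t_i)$. Decreasing $t_i^2$ is feasible, which gives (a). Transferring a small amount from $t_j^2$ to $t_i^2$ gives (b).

For (c), change the two squared coordinates to $u^2\pm\sigma$. As $\sigma\downarrow0$,

$$\sigma^{-1}\big(M(\sqrt{u^2+\sigma},z)-M(\sqrt{u^2-\sigma},z)\big)\to\partial_tM(u,z)/u.$$

By dominated convergence, $d\delta_\varepsilon/d\sigma=\frac{m\sigma}{2u}(F'(u)+o(1))$. Maximality forces $F'(u)\le0$.

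For (d), raise the zero coordinate to a small $u>0$. In the same way, $d\delta_\varepsilon/du=mu^2(F'(0)+o(1))$. So $F'(0)\le0$, and (12) applies. ∎

### B.2 The shape of the density

Call a density *admissible* if it is the density of $c+c_0Z+\sum_{j=1}^lc_j\log G_j$. Here $Z$ is standard normal, the $G_j$ are gamma variables with positive shapes, all are independent, and $c_0,\dots,c_l$ are not all zero. The density of $W$ is admissible. If $\mathbf t$ has no negative coordinate, we can take $c_1,\dots,c_l\ge0$.

We use the variation diminishing property of the exponential kernel [Kar68, Chapters 1 and 5]. It states that if $u$ and $v$ are strictly monotone, then $x\mapsto\int e^{u(x)v(y)}\varphi(y)\,dy$ has no more sign changes than $\varphi$, provided the integrals converge absolutely.

**Lemma 2.** *An admissible density $p$ is a positive, log-concave Schwartz function. There are $y_1<y_0<y_2$ such that $p'$ is strictly increasing on $(-\infty,y_1]$, strictly decreasing on $[y_1,y_2]$, positive before $y_0$, and negative after $y_0$.*

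*Proof.* Positivity, log-concavity and the Schwartz property hold for each nonconstant summand and are preserved by convolution. The Fourier transform of $p$ decays exponentially, so $p$ is real analytic.

The second derivative of $e^{\alpha y-e^y}$ has the sign of $(\alpha-e^y)^2-e^y$, so it changes sign at most twice. The same is true for a Gaussian density. Up to positive factors depending on $x$ alone or $y$ alone, the convolution kernels of the summands are $\exp(-e^{x/c_j}e^{-y/c_j})$ and $\exp(xy/c_0^2)$. By variation diminishing, $p''$ changes sign at most twice.

The function $p'$ vanishes at $\pm\infty$, and it takes a positive value before a negative one. So the signs of $p''$ are exactly $+,-,+$. The zeros of $p''$ are isolated, and the claims follow. ∎

For an admissible $p$, define $g(y)=\int_0^ye^{v-y}p(v)\,dv$ for $y\ge0$. Then $g'=p-g$, $g(0)=0$, and both $g$ and $g'$ vanish at infinity. All derivatives of $g$ are bounded.

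**Lemma 3.** *(a) There is $v_3>0$ such that $g'>0$ on $[0,v_3)$ and $g'<0$ on $(v_3,\infty)$. Also $\int_0^\infty g'=0$.*

*(b) Let $c\ge p(0)$. If $\{g'>c\}$ is nonempty, it is a bounded interval $(v_1,v_2)$, and $(g')^+$ is nonincreasing on $[v_2,\infty)$.*

*Proof.* For any constant $c$,

$$e^y(g'(y)-c)=p(0)-c+\int_0^ye^v(p'(v)-c)\,dv.$$

For $c=0$, this function starts positive, possibly increases, and then strictly decreases. Since $g(0)=g(\infty)=0$, it becomes negative. This gives (a).

For $c\ge p(0)$, the function starts at a nonpositive value. It increases on $\{p'>c\}$, which is an interval around $y_1$, and decreases elsewhere. Hence $\{g'>c\}=(v_1,v_2)$ with $y_1<v_2<\infty$ and $g''(v_2)\le0$. If $v_2<y_2$, then $(e^yg'')'=e^yp''\le0$ on $[v_2,y_2]$, so $g''\le0$ there. Beyond $y_2$, we have $g''=p'-g'<0$ wherever $g'\ge0$. ∎

### B.3 A kernel inequality

For $x>0$, let $\mathcal D=x\frac d{dx}$ and $\phi(x)=x/(e^x-1)$. Define

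$$f(x)=\sum_b\frac{e^{-bx}}b,\qquad q(x)=\frac{xe^{-ax}}{1-e^{-x}},\qquad\theta=\frac qf,\qquad\xi(x)=ax+\phi(x)-1.$$

Direct calculation gives $\mathcal Df=-q$, $\mathcal Dq=-\xi q$, and $\int_0^\infty f=\int_0^\infty q=\psi'(a)$. For $c>0$, the Laplace transform of $g'$ at $c$ is $\frac c{1+c}\int_0^\infty e^{-cy}p(y)\,dy$. Applying this with $c=b/t$ in (11) gives

$$F(t)=\int_0^\infty f(x)\,g'(tx)\,dx.\tag{14}$$

We also have

$$\phi'''(x)=\frac{3\sinh x-x(2+\cosh x)}{8\sinh^4(x/2)}<0,$$

since the numerator equals $\sum_{j\ge2}(2-2j)x^{2j+1}/(2j+1)!$. As $\phi'$ and $\phi''$ vanish at infinity, it follows that $\phi''>0$ and $\phi'<0$. Moreover,

$$\tfrac12x^2\phi''(x)\le\int_0^xu\phi''(u)\,du=x\phi'(x)-\phi(x)+1\le1.$$

Thus $\xi$ is strictly convex and tends to infinity, with

$$\xi(0)=0,\qquad\xi'<a,\qquad x^2\xi''\le2,\qquad\xi'''<0.$$

Let $x_*\ge0$ be the largest zero of $\xi$. It is positive only when $a<\frac12$.

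**Lemma 4.** *(a) We have $\theta(0+)=0$, $\theta'>0$ and $\theta(x_*)\le1$.*

*(b) Let $0\le x_1<\bar x$ with $\bar x\ge x_*$. There are constants $A,B$ such that $T=\xi q-Aq-Bf$ is negative on $(x_1,\bar x)$ and positive on $(0,x_1)\cup(\bar x,\infty)$.*

*(c) If $\bar x=x_*$ in (b), then $\int_x^\infty T\ge0$ for every $x>0$.*

*Proof.* (a) Write

$$\frac1{\theta(x)}=\frac{1-e^{-x}}x\sum_{j\ge0}\frac{e^{-jx}}{a+j}.$$

Both factors are positive and have negative derivative, and the sum diverges as $x\downarrow0$. The formula also gives $ax\le\theta(x)\le ax/(1-e^{-x})$. If $x_*>0$, then $ax_*=1-\phi(x_*)\le1-e^{-x_*}$, so $\theta(x_*)\le1$.

(b) Since $\mathcal D\theta=\theta(\theta-\xi)$, part (a) gives $\theta>\xi$. Put $\eta=x\xi'$ and

$$\gamma=\frac{\mathcal D(\xi\theta)}{\mathcal D\theta}=\xi+\frac\eta{\theta-\xi}.$$

Let $x_\circ$ minimize $\xi$ on $[0,\infty)$. On $(0,x_\circ]$ we have $\xi<0$ and $\eta\le0$, so $\gamma<0$. We claim that $\gamma$ is strictly increasing on $(x_\circ,\infty)$. On that interval $\eta>0$, so $\gamma>\xi$. Differentiation gives

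$$\mathcal D\gamma=(\gamma-\xi)(\gamma-\beta),\qquad\beta:=2\xi-1-\frac{x\xi''}{\xi'}.$$

It therefore suffices to prove $\gamma>\beta$. Where $\xi\le1$, we have $\beta<2\xi-1\le\xi<\gamma$.

On the half-line where $\xi\ge1$, strict convexity gives $\eta>\xi\ge1$. Hence

$$\mathcal D\beta=2\eta-\frac{x^2\xi''+x^3\xi'''}\eta+\Big(\frac{x\xi''}{\xi'}\Big)^2\ge2\eta-\frac2\eta>0.$$

So on this half-line, $\mathcal D(\gamma-\beta)<0$ wherever $\gamma\le\beta$. If $\gamma\le\beta$ held at one point, it would hold at all later points, and $\gamma$ would be nonincreasing from there on. This contradicts $\gamma>\xi\to\infty$, and proves the claim.

Choose $A,B$ so that $T/f=\xi\theta-A\theta-B$ vanishes at $x_1$ and $\bar x$, extending it by continuity at zero. The function $\xi\theta$ is nonpositive on $[0,x_*]$ and increases from zero afterwards. Since $\bar x\ge x_*$, we get $A\ge0$. Now $\mathcal D(T/f)=(\gamma-A)\mathcal D\theta$ has at most one zero, and can change sign only from negative to positive. As $T/f$ vanishes at $x_1$ and $\bar x$, it has the stated signs.

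(c) Here $B=-A\theta(x_*)\le0$. By Cauchy's mean value theorem, $A$ is a value of $\gamma$ on $(x_1,x_*)$. On that interval $\xi<0$ and $\eta\le ax\le\theta<\theta-\xi$, so $A\le1$. Since $\xi q=-xq'$, integration by parts gives

$$\int_x^\infty T=xq(x)+(1-A)\int_x^\infty q-B\int_x^\infty f\ge0.\qquad∎$$

### B.4 The shape of $F$

In this subsection, $F$ is defined by (11) for an arbitrary admissible density.

**Lemma 5.** *If $t>0$, $F(t)\ge F(0)$ and $F'(t)=0$, then $F''(t)<0$.*

*Proof.* Put $c=F(t)/\psi'(a)\ge p(0)$, $G(x)=g'(tx)$ and $\rho=G-c$. By (14), for $\sigma>0$,

$$\int_0^\infty f(\sigma x)\rho(x)\,dx=\frac{F(t/\sigma)-F(t)}\sigma.$$

Apply $\sigma\frac d{d\sigma}$ zero, one and two times, and set $\sigma=1$. This gives

$$\int f\rho=0,\qquad\int q\rho=0,\qquad\int\xi q\rho=t^2F''(t),$$

with all integrals over $(0,\infty)$. Hence $t^2F''(t)=\int T\rho$ for every $T$ as in Lemma 4.

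Since $\rho(\infty)=-c<0$ and $\int f\rho=0$, the function $\rho$ is positive somewhere. By Lemma 3, $\{\rho>0\}$ is an interval $(x_1,x_2)$, and $G^+$ is nonincreasing on $[x_2,\infty)$. Also $\int G=0$, and $G$ changes sign once, from positive to negative, at some $x_3$.

*Case 1: $x_2\ge x_*$.* Take $\bar x=x_2$ in Lemma 4. Then $T\rho\le0$ everywhere, with strict inequality on $(x_1,x_2)$. So $F''(t)<0$.

*Case 2: $x_2<x_*$.* We first show that $x_3>x_*$. Let $U=f-q=f(1-\theta)$. Since $\int U=\int U\rho=0$, we have $\int UG=0$. Suppose that $x_3\le x_*$, so that $\theta(x_3)\le1$. As $f$ decreases and $\theta$ increases, $U>U(x_3)$ before $x_3$ and $U\le U(x_3)$ after it. Then $\int UG=\int(U-U(x_3))G>0$, a contradiction.

Thus $G(x_*)>0$. The monotonicity of $G^+$ now gives $\rho\ge\rho(x_*)$ on $[x_2,x_*]$ and $\rho\le\rho(x_*)\le0$ on $[x_*,\infty)$. Take $\bar x=x_*$ in Lemma 4. The signs of $T$ and Lemma 4(c) give

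$$\int_0^{x_2}T\rho<0,\qquad\int_{x_2}^\infty T\rho\le\rho(x_*)\int_{x_2}^\infty T\le0.$$

Again $F''(t)<0$. ∎

Lemma 5 leaves open the possibility that $F$ falls below $F(0)$ and rises again. We exclude it by exponential tilting.

**Lemma 6.** *Let $p$ be admissible with $c_1,\dots,c_l\ge0$. If $0<u<t$ and $F(0)\le F(u)\le F(t)$, then $F>F(u)$ on $(u,t)$, and $F'(u)>0$.*

*Proof.* Suppose the first claim fails. Then $F$ attains its minimum over $[u,t]$ at an interior point. By Lemma 5, this minimum is less than $F(0)$.

For $\nu\ge0$, the function $e^{\nu y}p(y)$ is a positive multiple of an admissible density. Indeed, tilting shifts the Gaussian summand and adds $\nu c_j$ to the shape of $G_j$. Define $F_\nu$ by (11) with this function in place of $p$. Lemma 5 applies to $F_\nu$, and $F_\nu(0)=F(0)$.

For $v\in[u,t]$, the value $F_\nu(v)$ is jointly continuous in $(\nu,v)$ and strictly increasing in $\nu$. It tends to infinity uniformly in $v$ as $\nu\to\infty$, as one sees by keeping only the term $b=a$ and the event $1\le X\le2$. Hence there is $\nu>0$ with $\min_{[u,t]}F_\nu=F_\nu(0)$. Both endpoint values exceed $F_\nu(0)$, so this minimum is interior. That contradicts Lemma 5.

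The first claim gives $F'(u)\ge0$. If $F'(u)=0$, Lemma 5 would give $F''(u)<0$, contradicting the first claim. ∎

### B.5 Where a nonzero maximizer can occur

We return to the density $p$ of $W$.

**Lemma 7.** *Let $\varepsilon\in\mathbb R$. Suppose that $\mathbf t\ne\mathbf 0$ has no negative coordinate and maximizes $\delta_\varepsilon$ on $K_n$. Then $\varepsilon>\varepsilon_0$. If (10) holds, then also $p'(0)>p(0)$.*

*Proof.* Put $\kappa=p'(0)/p(0)$ and $\tau_{ib}=t_i/b$. Below, $i$ runs over the positive coordinates. Each satisfies $F(t_i)\ge F(0)$, by Lemma 1(a).

*Step 1: $\kappa>a/(a+\Delta_\infty)$.* Let $t$ be a positive coordinate, and put $\kappa_0=a/(a+t)$. If $\kappa\le\kappa_0$, log-concavity gives $p(y)\le p(0)e^{\kappa_0y}$ for $y\ge0$. Then

$$F(t)\le p(0)\sum_b\frac1{(b+t)(b-\kappa_0t)}<F(0),$$

because $(b+t)(b-\kappa_0t)\ge b^2$, with strict inequality for $b>a$. This is a contradiction, so $\kappa>\kappa_0$.

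*Step 2: an identity.* Let $\Lambda(z)=\log\mathbb Ee^{zW}$. By (3) and (4),

$$\Lambda'(z)-\Lambda'(0)=mz\Big(\sum_{i,b}\frac{\tau_{ib}^2}{1+z\tau_{ib}}+s\psi'(a)\Big).$$

The transforms of $yp(y)$ and $p'(y)$ are $\Lambda'e^\Lambda$ and $-ze^\Lambda$. Fourier inversion therefore gives

$$(\mathbb EW-y)\,p(y)=m\sum_{i,b}\tau_{ib}^2\,\mathbb E\,p'(y+\tau_{ib}X)+ms\psi'(a)p'(y).\tag{15}$$

We may differentiate this termwise, since $\sum\tau_{ib}^2<\infty$. Integration by parts gives $\tau\,\mathbb E\varphi'(\tau X)=\mathbb E\varphi(\tau X)-\varphi(0)$ for $\varphi=p$ and for $\varphi=p'$. Setting $y=0$ in (15), we obtain

$$\mathbb EW=m\sum_iS(t_i)+ms\psi'(a)\kappa,\qquad S(t):=\sum_b\frac tb\Big(\frac{\mathbb E\,p(tX/b)}{p(0)}-1\Big).\tag{16}$$

*Step 3: a reweighting inequality.* Let $\varphi$ be a bounded function on $[0,\infty)$ that is nonnegative up to some point $y'$ and nonpositive afterwards. Then $e^{cy'}\int_0^\infty e^{-cy}\varphi(y)\,dy$ is nondecreasing in $c>0$. So for $t>0$, the sequence $U_b=\mathbb E\varphi(tX/b)$ stays nonnegative once it is nonnegative.

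Let $\omega_b>0$, and let $\ell_b>0$ be increasing in $b$. If the series converge absolutely, then

$$\sum_b\omega_bU_b\ge0\quad\Longrightarrow\quad\sum_b\ell_b\omega_bU_b\ge\ell_a\sum_b\omega_bU_b.\tag{17}$$

Indeed, if $b_0$ is the first index with $U_{b_0}\ge0$, then $(\ell_b-\ell_{b_0})U_b\ge0$ for every $b$. In both applications below, $\ell_b\omega_b=t/b$ and $U_b=O(1/b)$, so the series do converge absolutely.

*Step 4: $\varepsilon>\varepsilon_0$.* For a positive coordinate $t$, apply (17) with

$$\varphi=\frac p{p(0)}-1,\qquad\omega_b=\frac1{b(b+t)},\qquad\ell_b=t(b+t).$$

The required signs of $\varphi$ follow from unimodality. The inequality $F(t)\ge F(0)$ says that

$$\sum_b\omega_bU_b\ge\psi'(a)-\frac{\psi(a+t)-\psi(a)}t>0.$$

Hence $S(t)\ge(a+t)\big(t\psi'(a)-\psi(a+t)+\psi(a)\big)$. With $L(t)=\log\Gamma(a+t)-\log\Gamma(a)-t\psi(a)$, this gives

$$L(t)+S(t)-t^2\psi'(a)\ge L(t)+at\psi'(a)-(a+t)\big(\psi(a+t)-\psi(a)\big).$$

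The right side vanishes at $t=0$ and has derivative $a\psi'(a)-(a+t)\psi'(a+t)>0$. So $L(t)+S(t)>t^2\psi'(a)$.

By (4), $\mathbb EW=\varepsilon-m\sum_iL(t_i)-\frac12ms\psi'(a)$. Combining this with (16) and Step 1,

$$\varepsilon>m\psi'(a)\Big(\sum_it_i^2+s\big(\tfrac12+\kappa\big)\Big)\ge\varepsilon_0.$$

*Step 5: $\kappa>1$ under (10).* Suppose that $\kappa\le1$, and let $\varphi=p'-p'(0)$. Since $p'(0)>0$, Lemma 2 shows that $\varphi$ has the signs required in Step 3. For a positive coordinate $t$,

$$0\le F(t)-F(0)=\sum_b\frac{t\,\big(\mathbb E\,p'(tX/b)-p(0)\big)}{b^2(b+t)}\le\sum_b\frac{t\,\mathbb E\varphi(tX/b)}{b^2(b+t)}.$$

If $y_1\le0$, then $\varphi<0$ on $(0,\infty)$, which contradicts this inequality. So $y_1>0$ and $p''(0)\ge0$. Moreover, (17) with $\omega_b=t/(b^2(b+t))$ and $\ell_b=b(b+t)$ gives

$$\sum_b(t/b)^2\,\mathbb E\,p''(tX/b)=\sum_b(t/b)\,\mathbb E\varphi(tX/b)\ge0.$$

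Differentiating (15) at zero now gives $p'(0)\,\mathbb EW-p(0)\ge0$. Thus $\mathbb EW\ge1/\kappa\ge1$.

On the other hand, log-concavity gives $p(y)\le p(0)e^y$ for $y\ge0$. Hence

$$S(t)\le\sum_b\frac{t^2}{b(b-t)}<t^2\psi'(a-\Delta_\infty).$$

By (16) and (10), $\mathbb EW<m\Delta_2^2\psi'(a-\Delta_\infty)\le1$. This is a contradiction. ∎

### B.6 Completing the proof

Fix $\varepsilon\ge0$ and $n\ge2$. Suppose that $\mathbf t\ne\mathbf 0$ maximizes $\delta_\varepsilon$ on $K_n$.

*No coordinate is negative.* For $t>0$, the weights in each sum in (11) total less than $\psi'(a)$. By Lemma 1(a), a positive coordinate therefore forces $p(y)>p(0)$ for some $y>0$. A negative coordinate forces the same for some $y<0$. Since $p$ is unimodal, these cannot both occur.

Next, $H_{-\mathbf t}(z)=H_{\mathbf t}(1-z)$, so (7) gives

$$1-\delta_\varepsilon(\mathbf t)=e^\varepsilon\big(1-\delta_{-\varepsilon}(-\mathbf t)\big).$$

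Thus $-\mathbf t$ maximizes $\delta_{-\varepsilon}$. If $\mathbf t$ had no positive coordinate, Lemma 7 would give $-\varepsilon>\varepsilon_0>0$. Hence all coordinates of $\mathbf t$ are nonnegative.

*Proof of (ii).* Lemma 7 now gives $\varepsilon>\varepsilon_0$. So for $0\le\varepsilon\le\varepsilon_0$, the only maximizer on each $K_n$ is $\mathbf 0$. By Proposition 1, $\delta^*(\varepsilon)=\delta_\varepsilon(\mathbf 0)=\delta_\varepsilon(\mathcal N(0,1)\|\mathcal N(\mu,1))$. The optimal event for this pair is $(-\infty,\mu/2-\varepsilon/\mu)$, which gives (9).

*Proof of (i).* Let $t$ be the largest coordinate of $\mathbf t$. Suppose that two other coordinates satisfy $0<u\le v<t$. Lemma 1(a) and (b) give

$$F(0)\le F(u)=F(v)\le F(t).$$

If $u<v$, this contradicts the first claim of Lemma 6. If $u=v$, the second claim of Lemma 6 contradicts Lemma 1(c). So at most one coordinate lies in $(0,t)$.

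Every maximizer on $K_n$, including $\mathbf 0$, therefore has a value $\delta_\varepsilon(k,t,r)$ with $(k,t,r)$ as in (i). By Proposition 1, $\delta^*(\varepsilon)$ is the supremum of these values. For fixed $k$, the pairs $(t,r)$ range over a compact set. Since $r\le t\le\Delta_2/\sqrt k$, (8) shows that the values tend uniformly to $\delta_\varepsilon(1,0,0)$ as $k\to\infty$. So the supremum is attained.

*Proof of (iii).* The function $t\mapsto\delta_\varepsilon(k_t,t,r_t)$ is continuous on $[0,\Delta_\infty]$. At a jump of $k_t$, the two limiting vectors agree up to zero coordinates, and at $t=0$ we use (8). Let $\bar\delta$ be its maximum. Then $\delta_\varepsilon(\mathbf 0)\le\bar\delta\le\delta^*(\varepsilon)$.

Under (10), Lemmas 7 and 1(d) show that a nonzero maximizer on $K_n$ has either remainder zero or no zero coordinate. In the first case, the structure found in (i) shows that its value is $\delta_\varepsilon(k_t,t,r_t)$. In the second case, at least $n-1$ coordinates equal the largest one, so $\|\mathbf t\|_\infty\le\Delta_2/\sqrt{n-1}$. By (8),

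$$\max_{K_n}\delta_\varepsilon\le\bar\delta+o(1)\qquad(n\to\infty).$$

The left side increases to $\delta^*(\varepsilon)$, so $\delta^*(\varepsilon)=\bar\delta$. ∎

**Remark (both endpoints can fail to be optimal).** Take $a=m=1$, $\Delta_2=\Delta_\infty=\Delta$ and $\varepsilon=2\mu^2$. At $\mathbf t=\mathbf 0$, we have $W\sim\mathcal N(\frac32\mu^2,\mu^2)$, so $p'(0)/p(0)=\frac32$. By Lemma 1(d), $\mathbf 0$ is not a maximizer. As $\Delta\to0$, dominated convergence gives

$$\frac{\delta_\varepsilon(\mathbf 0)}\Delta\to\sqrt{\frac\pi{12}}\approx0.512,\qquad\frac{\delta_\varepsilon(1,\Delta,0)}\Delta\to\mathbb E\big(\psi(1)-\log X\big)^+=\int_{e^{\psi(1)}}^\infty\frac{e^{-x}}x\,dx\approx0.492.$$

For small $\Delta$, condition (10) holds, and the maximum in Theorem 3(iii) is therefore attained only at values $0<t<\Delta_\infty$.
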